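# A Periodicity Proof of the Corrected Parallelogram Theorem for Post Non-Linear Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Babaie-Zadeh, Jutten and Nayebi stated that a component-wise analytic map of the plane is affine if it carries the border of one parallelogram onto the border of another, no side being parallel to an axis. This statement needs one exception: it fails when the sides of the first parallelogram have opposite slopes and commensurable lengths. We prove it for every other parallelogram, by differentiating once and comparing two periods. Each excluded parallelogram has a counterexample, so the restriction cannot be weakened.

## 1 INTRODUCTION

In a Post Non-Linear (PNL) mixture, independent sources $\mathbf s$ are mixed into $\mathbf w=A\mathbf s$, and sensor $i$ records $f_i(w_i)$. The matrix $A$ and the functions $f_i$ are unknown. One looks for functions $g_i$ that make every $h_i=g_i\circ f_i$ affine, since the theory of linear mixtures [1] then applies. Identifiability of this model from independence is studied in [2, 3].

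Babaie-Zadeh et al. [4] approached the case of two bounded sources geometrically. The vector $\mathbf w$ then fills a parallelogram, and their main theorem asserts that analytic $h_1,h_2$ are affine if the image is again a parallelogram, both having no side parallel to an axis. Their proof derives an equation $h(t)=\alpha h(\beta t)$ at a corner. A lemma on Taylor coefficients reduces its solutions to monomials, and a third side rules out the higher powers. However, the lemma is false for $\alpha=\beta=-1$, when every odd function is a solution, and the theorem itself can fail in that case.

The closest later work is that of Theis and Gruber [5, 6], described here from memory. They also argue through a scaling equation, treat higher dimensions, and exclude "absolutely degenerate" matrices, which in the plane means sides of opposite slopes. The need for an exception, and the idea of a sinusoidal counterexample on a tilted square, should be credited to them. The distinction between rational and irrational side ratios has a classical counterpart in the Dirichlet problem for the vibrating string [7].

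This paper uses opposite sides instead of a corner. They force $h_1'$ and $h_2'$ to be periodic, and if these derivatives are not constant, the ratio of their least periods is the absolute slope of *every* side. No scaling lemma or discussion of monomials is needed. The same argument covers opposite slopes with incommensurable lengths, where the scaling equation does not suffice.

## 2 PRELIMINARY ISSUES

For which parallelograms does the border force $h_1$ and $h_2$ to be affine? This section gives the condition, and Section 3 shows that it is necessary.

Call a non-degenerate parallelogram *oblique* if none of its sides is parallel to an axis. Each pair of opposite sides then lies on two lines

$$w_2=cw_1+p,\qquad w_2=cw_1+\tilde p, \tag{1}$$

with *slope* $c\neq0$ and *gap* $|p-\tilde p|>0$. Call the parallelogram *exceptional* if its two slopes are opposite and its two gaps have a rational ratio. The gap between sides of length $\ell$ is $\text{area}\cdot\sqrt{1+c^2}/\ell$, so this is the same as having opposite slopes and commensurable side lengths.

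**Theorem 1 (main theorem).** *Let $P$ and $Q$ be oblique parallelograms, and let $h_1,h_2$ be real analytic on open intervals $I_1,I_2$ with $P\subset I_1\times I_2$. Suppose that*

$$H(w_1,w_2)=\big(h_1(w_1),h_2(w_2)\big)$$

*maps $\partial P$ onto $\partial Q$. If $P$ is not exceptional, then $h_1$ and $h_2$ are affine.*

**Remark 1:** The functions need not be monotone or defined on all of $\mathbb R$, and their derivatives may vanish.

**Remark 2:** Only two standard facts are used. One is the identity theorem for analytic functions. The other is that the periods of a non-constant continuous periodic function on $\mathbb R$ are the integer multiples of its least positive period.

**Remark 3:** Step 1 below only checks that sides go to sides, which is taken for granted in [4]. For functions given on all of $\mathbb R$, Step 2 is just the identity theorem. The substance is Step 3.

**Proof of Theorem 1:**

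*Step 1: sides go to sides.* Along a side of $P$, the product of the equations of the four sides of $Q$, composed with $H$, vanishes. By analyticity one factor vanishes identically, so the side is mapped into a single side of $Q$. This correspondence of sides is bijective, because $\partial Q$ is covered. It takes sides that meet to sides that meet, and hence opposite sides to opposite sides. The pair (1) therefore gives

$$h_2(ct+p)=d\,h_1(t)+q,\qquad h_2(ct+\tilde p)=d\,h_1(t)+\tilde q, \tag{2}$$

where $d\ne0$ and each identity holds on some interval.

*Step 2: the identities hold on $\mathbb R$.* Enlarge each $I_i$ to the largest open interval to which $h_i$ continues analytically. In either identity of (2), each member continues the other analytically, so by maximality the two members are defined, and equal, on the same interval. Thus $cI_1+p=I_2=cI_1+\tilde p$. An interval invariant under a non-zero translation is $\mathbb R$, so $I_1=I_2=\mathbb R$.

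*Step 3: comparing periods.* Differentiating (2) gives

$$c\,h_2'(ct+p)=d\,h_1'(t)=c\,h_2'(ct+\tilde p). \tag{3}$$

So $h_2'$ has the period $p-\tilde p$, and $h_1'$ is a shifted and rescaled copy of $h_2'$. If either is constant, both are, and we are done. Otherwise $h_1'$ and $h_2'$ have least positive periods $T_1$ and $T_2$, and (3) shows that

$$|c|=T_2/T_1,\qquad p-\tilde p\in T_2\,\mathbb Z. \tag{4}$$

This holds for both pairs of opposite sides. The two slopes, being distinct, are therefore opposite, and both gaps are integer multiples of $T_2$. So $P$ is exceptional, a contradiction. ∎

## 3 EXAMINING THE HYPOTHESES

Nothing in this section is needed for Theorem 1. Its purpose is to show that the theorem retains all that is true in the statement of [4].

### 3.1 Constructing counterexamples

**Proposition 1.** *For every exceptional $P$, there are non-affine analytic functions $h_1,h_2$ on $\mathbb R$, with positive derivatives, such that $H(\partial P)=\partial P$.*

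**Proof:** The claim is unaffected by translating and rescaling the two coordinates. Let the slopes be $\pm c$, and let both gaps be integer multiples of $T>0$. Move a corner to the origin, and take $T/|c|$ and $T$ as units on the two axes. The sides now lie on lines $w_2=\pm w_1+m$ with $m\in\mathbb Z$. The function

$$h(t)=t+\tfrac1{10}\sin 2\pi t$$

satisfies $h'>0$ and $h(\pm t+m)=\pm h(t)+m$. Hence $H=(h,h)$ preserves each of the four lines, and so fixes the corners. Since $h$ is continuous and increasing, $H$ maps each side onto itself. ∎

In particular, the square $|w_1|+|w_2|\le1$ is a counterexample to the statement as printed in [4].

### 3.2 Recovering the parallelogram

Even in the exceptional case, $Q$ is determined up to shifts and scalings of the coordinates.

**Proposition 2.** *Under the hypotheses of Theorem 1, but with $P$ allowed to be exceptional, $Q=L(P)$ for a component-wise affine map $L$.*

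**Proof:** Equations (2) and (3) still hold on $\mathbb R$. Since $h_i'$ is periodic, $h_i=l_i+\varphi_i$, where $l_i$ is affine and $\varphi_i$ is periodic with mean zero. Such a decomposition is unique: the slope $a_i$ of $l_i$ is the limit of $h_i(t)/t$ at infinity, and its constant term is the long-run mean of $h_i(t)-a_it$.

Taking affine parts in (2) shows that $l_1,l_2$ satisfy the same identities as $h_1,h_2$. So $L=(l_1,l_2)$ maps the four lines bounding $P$ into the corresponding lines bounding $Q$. It therefore sends the corners of $P$ to the four corners of $Q$, and $L(P)=Q$. ∎

Combining Theorem 1 with the two propositions, the statement of [4] fails for a pair $(P,Q)$ exactly when $P$ is exceptional and $Q$ is a component-wise affine image of $P$.

### 3.3 Replacing "onto" by "into"

The wording of [4] could also be read as $H(\partial P)\subset\partial Q$. Constant maps must then be excluded, and nothing else changes.

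**Proposition 3.** *Theorem 1 remains true if "$H$ maps $\partial P$ onto $\partial Q$" is replaced by "$H$ is non-constant and maps $\partial P$ into $\partial Q$".*

**Proof:** Each side still goes into a side, so (2) holds, possibly with two different non-zero values of $d$. Step 2 is unchanged. By (2), neither $h_i$ is constant. Hence $N_i=h_i''/h_i'$ defines a continuous map from $\mathbb R$ to the circle $\mathbb R\cup\{\infty\}$, finite outside a discrete set. Differentiating (2) twice and dividing the second derivatives by the first gives

$$c\,N_2(ct+p)=N_1(t)=c\,N_2(ct+\tilde p).$$

As $P$ is not exceptional, Step 3 applied to $N_1,N_2$ shows that they are constant. Then $N_1=cN_2$ for two different slopes $c$, so $N_1=N_2=0$ and both $h_i$ are affine. ∎

### 3.4 Returning to PNL mixtures

Let the sources range over intervals of positive lengths $r_1,r_2$, and let

$$A=\begin{bmatrix}1&a\\ b&1\end{bmatrix},\qquad ab\ne0,1.$$

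The sides of $P$ are the vectors $r_1(1,b)$ and $r_2(a,1)$. So $P$ is exceptional exactly when $ab=-1$ and $ar_2/r_1$ is rational. This never happens for $a,b>0$, the case for which the algorithm of [4] is written out.

## 4 CONCLUSION

A component-wise analytic map between the borders of two oblique parallelograms has periodic derivatives. Comparing their least periods shows that the map is affine, unless the sides have opposite slopes and commensurable lengths. For those parallelograms the border alone does not determine the nonlinearities. These results concern two sources and use only the border, so they do not decide whether independence of the outputs removes the remaining ambiguity.
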